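# Exact Worker Selection from Randomized-Response Reports at Fixed Privacy Budget and Submodularity Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**—A spatial crowdsourcing platform with local privacy must spend its budget on workers whose locations it sees only through randomized response. Wang et al. maximize a calibrated utility of these reports and give the ratio $\gamma(1-1/e)$ when the utility is $\gamma$-submodular with $0.477\le\gamma<1$. Efficient methods for general $\gamma$-submodular functions cannot exceed $1-1/e$. We show that this particular utility can be maximized exactly. For every fixed privacy budget and fixed $\gamma>0$, with $n$ workers of positive charge and $m$ tasks, a deterministic algorithm finds an optimal set using $n+O(m^3)$ utility evaluations. The proof also reveals that $\gamma$-submodularity is a severe restriction, so we add a guarantee that does not assume it. At fixed privacy budget and fixed $\delta>0$, the same reports yield, with high probability, ratio $1-1/e-\delta$ for the number of tasks really completed, up to an additive loss $e^{O(r^{1/3})}\sqrt{m\log n}$. Here $r$ is the largest affordable number of workers. For unit charges, large $r$ and $m\ge r^2$, a loss of order $\min\{m,e^{\Omega(r^{1/3})}\sqrt m\}$ is unavoidable at every constant ratio.

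**Index Terms**—Spatial crowdsourcing, worker selection, randomized response, non-submodular maximization.

## 1 Introduction

Spatial crowdsourcing services pay mobile workers to visit task locations. Choosing workers well requires their itineraries, which they may not wish to disclose. In the bilateral privacy-preserving framework of Wang, Yang, Wang, Liu, Wei and Wu [1], each worker therefore flips every location bit with a fixed probability. The platform calibrates the resulting counts, caps each at one, and sums them into a utility $F$. The main selection result, Theorem 6 of [1], states that a greedy algorithm with partial enumeration achieves $\gamma(1-1/e)$ times the best affordable value of $F$, provided that $F$ is $\gamma$-submodular with $\gamma\in[0.477,1)$.

Two obstacles stand in the way of a substantially better theorem. The first is *the barrier at $1-1/e$*. Monotone submodular functions are $\gamma$-submodular, so no analysis based on $\gamma$ alone can pass this value [2], [3]. We use the arithmetic of the calibration. The number of positive reports needed to saturate a task grows with the size of the selected set. Average marginal gains dip when this threshold crosses an integer, and then recover. We prove that a positive $\gamma$ is compatible with this oscillation only if every task is reported by all but a bounded number of the useful workers. Such instances can be solved exactly.

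The second obstacle is *the hypothesis itself*. The structure just described is restrictive, and a bound on $F$ does not by itself bound the number of tasks really completed. We handle both issues by calibrating the same reports differently.

Throughout, charges are positive. Our contributions are the following.

- **Ratio 1 for the problem of [1].** For every fixed privacy budget $\epsilon>0$ and fixed $\gamma\in(0,1]$, we maximize a $\gamma$-submodular $F$ exactly with $n+C(\epsilon,\gamma)m^3$ evaluations (Theorem 1). The budget may be replaced by any constraint closed under taking subsets. Our bound on $C$ is very large. Some dependence on $\epsilon$ is necessary: if $\epsilon$ is part of the input, exceeding $1-1/e$ by a constant is NP-hard for each $\gamma<1$ (Proposition 1).
- **A guarantee without $\gamma$.** For arbitrary true locations and fixed $\epsilon,\delta$, we obtain with high probability ratio $1-1/e-\delta$ for the tasks really completed, with additive loss $e^{O(r^{1/3})}\sqrt{m\log n}$ (Theorem 2).
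- **A matching exponent.** For unit charges, large $r$ and $m\ge r^2$, every selection rule has additive loss of order at least $\min\{m,e^{\Omega(r^{1/3})}\sqrt m\}$, whatever constant ratio it aims for (Theorem 3).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the algorithms, Section 5 analyzes them, and Section 6 concludes. The results are theoretical, and we report no simulations.

## 2 Related Work

We review three lines of work.

**Budgeted and Non-submodular Maximization:** Khuller, Moss and Naor [4] and Sviridenko [5] obtained $1-1/e$ under a budget, for coverage and for monotone submodular functions respectively. Our second algorithm uses their partial enumeration, and its analysis adapts theirs. Das and Kempe [6] proved $1-e^{-\gamma}$ under a cardinality constraint for a weaker notion of submodularity ratio, and Harshaw et al. [7] showed this to be optimal for value queries. Fu et al. [8] recently obtained a ratio arbitrarily close to $1-e^{-\gamma}$ for monotone $\gamma$-submodular functions over matroids, and they survey earlier results of this kind. Budget constraints for non-submodular functions are studied in [9], [10]. All of these guarantees are subject to the $1-1/e$ barrier.

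**Coverage under Local Privacy:** Apart from [1], the closest work is that of Liu, Rahimian and Yu [11]. They run greedy seeding under a cardinality constraint on debiased randomized-response samples. Hehir [12] gives a simple unbiased estimator for the union of flipped bit vectors. Its variance is exponential in the number of vectors. We combine damped product estimators of this type and accept a small multiplicative bias.

**Population Recovery:** De, O'Donnell and Servedio [13] and Polyanskiy, Suresh and Wu [14] found the cube-root exponent for estimating the probability of a string under bit flips. The exponent in Theorems 2 and 3 is the same phenomenon. Pairing Chebyshev approximation with moment matching is also an established method; see Wu and Yang [15]. These works concern estimation. Selection additionally needs an approximation that preserves marginal gains, and a lower bound against rules that never estimate any value.

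## 3 System Model and Problem Formulation

### 3.1 System Model

There is a set $U$ of $n$ workers and a set $\mathcal T$ of $m\ge1$ task locations. The bit $a_{u\ell}$ equals 1 if worker $u$ will visit $\ell$. Put $t_\ell(S)=\sum_{u\in S}a_{u\ell}$. The number of tasks really completed by $S$ is

$$G(S)=\sum_{\ell\in\mathcal T}\min\{t_\ell(S),1\}.$$

The estimated total charge of [1] is additive over workers. We write it as $c(S)=\sum_{u\in S}c_u$ and assume $c_u>0$, as the gain-per-charge rule of [1] presupposes. A set is *feasible* if $c(S)\le\mathcal B$. Let $r\ge1$ be the largest size of a feasible set.

We write $x_+=\max\{x,0\}$, and $f_u(S)=f(S\cup\{u\})-f(S)$ for a set function $f$.

### 3.2 Privacy Model

The platform receives bits $y_{u\ell}$, obtained by flipping the $a_{u\ell}$ independently with probability

$$q=\frac1{1+e^\epsilon}\in(0,1/2).$$

Here $\epsilon$ is the location privacy budget, called $\epsilon_1$ in [1]. The calibrated bit $\hat a_{u\ell}=(y_{u\ell}-q)/(1-2q)$ has mean $a_{u\ell}$ and variance $\sigma^2=q(1-q)/(1-2q)^2$.

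The matching step of [1] supplies the task indicators needed to form sums over $\mathcal T$. Our algorithms request no further messages, so they do not change the privacy of any party.

### 3.3 Problem Formulation

Put $d_\ell(S)=\sum_{u\in S}y_{u\ell}$. The utility defined by Eqs. 3 and 5 of [1] is

$$F(S)=\sum_{\ell\in\mathcal T}\min\left\{\frac{d_\ell(S)-q|S|}{1-2q},\,1\right\}.$$

**Definition 1.** For $\gamma\in(0,1]$, a function $f$ is *$\gamma$-submodular* if $f_u(S_1)/f_u(S_2)\ge\gamma$ whenever $S_1\subseteq S_2$, $u\notin S_2$ and $f_u(S_2)\ne0$.

This is the condition in Definition 5 of [1], with no requirement when the denominator vanishes. Monotonicity is not assumed.

**Problem 1** (Eq. 6 of [1]). Maximize $F(S)$ over feasible sets.

**Problem 2.** Given the reports and the charges, choose a feasible set with large $G(S)$.

## 4 Worker Selection Strategy Design

### 4.1 Exact Selection

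Define the threshold $\theta_j=1+(j-2)q$ and the deficit

$$D(S)=\sum_{\ell\in\mathcal T}\big(\theta_{|S|}-d_\ell(S)\big)_+=(1-2q)\big(m-F(S)\big).\tag{1}$$

Call $S$ *saturated* if $F(S)=m$, which is the largest possible value. Thus $S$ is unsaturated exactly when $d_\ell(S)<\theta_{|S|}$ for some task $\ell$.

Algorithm 1 lists feasible sets of useful workers and stops if it meets a saturated one. It does not need to know $\gamma$.

**Algorithm 1** Exact Worker Selection (EWS)

```
1: V ← {u : {u} is feasible and F({u}) > 0}, in a fixed order
2: if F({u}) = m for some u in V then return {u}
3: put the empty set in a queue
4: while the queue is not empty do
5:     remove a set S from the queue
6:     for each u in V that comes after all members of S do
7:         if S ∪ {u} is feasible then
8:             if F(S ∪ {u}) = m then return S ∪ {u}
9:             put S ∪ {u} in the queue
10: return a set of largest F among all sets ever queued
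```

### 4.2 Recalibrated Selection

For Problem 2, fix $\delta,\beta\in(0,1)$ and set

$$R=r+1,\qquad K=\big\lceil (R\sigma^2/\delta)^{1/3}\big\rceil,\qquad \alpha=\frac{3}{K^2\sqrt\delta},$$

$$W=R\sqrt{1+\sigma^2}\,e^{21K},\qquad \Lambda=\ln\frac{2(n+1)^{R+1}}{\beta},\qquad \eta=4W\sqrt{m\Lambda}.$$

Let $T_K$ be the Chebyshev polynomial of degree $K$. Define coefficients $p_j$ by the Jackson-type polynomial

$$P(x)=x\left(\frac{1-T_K(x)}{K^2(1-x)}\right)^2=\sum_{j=1}^{2K-1}p_jx^j.$$

With $h_j=1-e^{-\alpha j}$, put

$$Y_\ell(S)=\sum_{j=1}^{2K-1}\frac{p_j}{h_j}\Big(1-\prod_{u\in S}(1-h_j\hat a_{u\ell})\Big).$$

The *recalibrated utility* $\hat H(S)$ is the sum over $\ell\in\mathcal T$ of $Y_\ell(S)$ truncated to $[-M,M]$, where $M=W\sqrt{m/\Lambda}$.

**Algorithm 2** Recalibrated Worker Selection (RWS)

```
1: I ← all feasible sets of at most three workers
2: for each feasible set S0 of exactly three workers do
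3:     S ← S0, pool ← U \ S0
4:     while pool is not empty do
5:         remove from pool a worker u maximizing Ĥ_u(S)/c_u
6:         if S ∪ {u} is feasible then S ← S ∪ {u}
7:     add S to I
8: return a set of largest Ĥ in I
```

RWS makes $O(n^5)$ evaluations of $\hat H$, all on sets of size at most $R$. Each takes $O(mRK)$ arithmetic operations.

## 5 Performance Analysis

### 5.1 Optimality of EWS

In Lemmas 1–4, $F$ is $\gamma$-submodular and $V$ is the set in line 1 of EWS.

**Lemma 1.** *Some optimal solution of Problem 1 lies in $V$. Moreover, $F_u(S_1)\ge\gamma F_u(S_2)\ge0$ for $u\in V$, $S_1\subseteq S_2$ and $u\notin S_2$.*

*Proof.* By Definition 1 with $S_1=\emptyset$, every nonzero marginal of $u$ has the same strict sign as $F(\{u\})$. So workers in $V$ have nonnegative marginals, and the stated inequality follows from Definition 1. A member of a feasible set that lies outside $V$ has $F(\{u\})\le0$. Its marginals are all nonpositive, so deleting it loses nothing. ∎

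We next choose a size at which the threshold lies at or just below an integer.

**Lemma 2.** *There is an integer $k=k(\epsilon,\gamma)\ge3$ such that $\tau=\lceil\theta_{k-1}\rceil-\theta_{k-1}$ satisfies*

$$\tau+\frac1k<\frac{\gamma q^2}{16}.\tag{2}$$

*If $q$ is rational with denominator $q_0$, one can take $k\le16/(\gamma q^2)+q_0$.*

*Proof.* We have $\theta_{k-1}=1+(k-3)q$. For rational $q$, take the least $k>16/(\gamma q^2)$ with $k\equiv3\pmod{q_0}$, so that $\tau=0$. For irrational $q$, every tail of the sequence of fractional parts of $(k-3)q$ is dense in $[0,1]$. Hence $\tau$ and $1/k$ can be made small together. ∎

The following lemma is the main step. Let $Z_\ell=\{u\in V:y_{u\ell}=0\}$.

**Lemma 3.** *Every task satisfies $|Z_\ell|<2k$.*

*Proof.* Suppose that $A\subseteq Z_{\ell_0}$ has size $2k$. Order $A$ uniformly at random as $v_1,\dots,v_{2k}$, and put

$$S_j=\{v_1,\dots,v_j\},\qquad \Delta_j=\mathbb E[D(S_{j-1})-D(S_j)].$$

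The pairs $(S_{k-1},v_k)$ and $(S_{k-1},v_{k+1})$ have the same law. Lemma 1, applied to $v_{k+1}$ and $S_{k-1}\subseteq S_k$, therefore gives $\Delta_k\ge\gamma\Delta_{k+1}\ge0$. In particular,

$$\Delta_k-\tfrac\gamma2\Delta_{k+1}\ge0.\tag{3}$$

We show that each task contributes at most zero to the left side, and that $\ell_0$ contributes a negative amount.

Let $J=\lceil\theta_{k-1}\rceil=qk+1-3q+\tau$. By (2), $\tau<q/2$ and $qk\ge4$. Thus $qk-1<J\le qk+1$, and

$$\theta_{k-1}=J-\tau,\qquad\theta_k=J+q-\tau,\qquad\theta_{k+1}=J+2q-\tau<J+1.$$

Fix a task $\ell$ and write

$$X_j=d_\ell(S_j),\quad\psi_j=(\theta_j-X_j)_+,\quad\nu_j=\mathbb E(q-X_j/j)_+,\quad\pi=\Pr[X_k=J].$$

Its contribution to $\Delta_j$ is $\Delta_j^\ell=\mathbb E[\psi_{j-1}-\psi_j]$. Given $X_j=d$, the count $X_{j-1}$ equals $d-1$ with probability $d/j$, and equals $d$ otherwise. Hence $\mathbb E[X_k/k\mid X_{k+1}]=X_{k+1}/(k+1)$, and Jensen's inequality gives $\nu_{k+1}\le\nu_k$.

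*Step $k$.* Direct calculation gives

$$\mathbb E[\psi_{k-1}-\psi_k\mid X_k=d]=\begin{cases}d/k-q,&d\le J-1,\\ (J/k)(1-\tau)-(q-\tau),&d=J,\\ 0,&d\ge J+1.\end{cases}$$

The first and third expressions equal $-(q-d/k)_+$, because $J-1\le qk<J+1$. The second is at most $\tau+J/k-q\le\tau+1/k-(q-J/k)_+$. Therefore

$$\Delta_k^\ell\le(\tau+1/k)\pi-\nu_k.\tag{4}$$

*Step $k+1$.* Given $X_{k+1}=d\le J$, the mean of $\psi_k-\psi_{k+1}$ is $d/(k+1)-q\ge-(q-d/(k+1))_+$. If $X_{k+1}\ge J+1$, then $\psi_{k+1}=0$, while $\psi_k$ equals $q-\tau$ when $X_k=J$ and is zero otherwise.

Put $\rho=(d_\ell(A)-J)_+/k$. Since $k$ workers remain after step $k$, we have $\Pr[X_k=J,\,X_{k+1}=J+1]=\pi\rho$. Therefore

$$\Delta_{k+1}^\ell\ge(q-\tau)\pi\rho-\nu_{k+1}\ge\tfrac q2\pi\rho-\nu_k.\tag{5}$$

*Comparison.* By (4), (5) and $\gamma\le1$,

$$\Delta_k^\ell-\tfrac\gamma2\Delta_{k+1}^\ell\le\pi\Big(\tau+\frac1k-\frac{\gamma q\rho}4\Big)-\frac{\nu_k}2.\tag{6}$$

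If $\rho\ge q/4$, the right side is nonpositive by (2). If $\rho<q/4$, then $d_\ell(A)<J+qk/4\le3qk/2$, and so

$$\nu_k\ge q-\frac{\mathbb EX_k}{k}=q-\frac{d_\ell(A)}{2k}\ge\frac q4.$$

In this case the right side of (6) is at most $\gamma q^2/16-q/8<0$.

The task $\ell_0$ has $d_{\ell_0}(A)=0$, so it falls in the second case. Summing (6) over the tasks contradicts (3). ∎

Lemma 3 already bounds the size of unsaturated subsets of $V$ by a constant. The next lemma removes that constant from the exponent of the running time.

**Lemma 4.** *Suppose that $V\ne\emptyset$ and no singleton of $V$ is saturated. Let $\mathcal U$ be the family of unsaturated subsets of $V$. Then $|V|\,|\mathcal U|\le(16k)^{4k}m^3$.*

*Proof.* Put $N=|V|$ and $z=\max_\ell|Z_\ell|<2k$. Since $\theta_1=1-q$, every worker of $V$ belongs to some $Z_\ell$. Hence $1\le z\le N\le mz$.

For an integer $d\ge0$, the inequality $d<\theta_{d+z}$ is equivalent to $d<1+(z-1)q/(1-q)$. Let $j$ be the largest integer satisfying it. Then $0\le j<z$.

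If $S\in\mathcal U$, some task has $d=d_\ell(S)<\theta_{|S|}\le\theta_{d+z}$. So $S$ consists of a subset of $Z_\ell$ and at most $j$ other workers. This gives

$$|\mathcal U|\le m2^z(N+1)^j\le m4^zN^j.\tag{7}$$

We claim that

$$N^{j+1}\le m^2(4z)^{2z}.\tag{8}$$

For $j\le1$, this follows from $N\le mz$. Let $j\ge2$, and choose a task $\ell^*$ with $|Z_{\ell^*}|=z$. For any $j$-subset $A$ of $V$, the set $A\cup Z_{\ell^*}$ has some number $d\le j$ of positive reports for $\ell^*$, and it has size $d+z$. It is therefore unsaturated. By the monotonicity in Lemma 1, $A$ is unsaturated too.

Thus *every* $j$-subset $A$ has a task with $d_\ell(A)<\theta_j\le j/2$, that is, with $d_\ell(A)\le(j-1)/2$. Counting as before,

$$(N/j)^j\le\binom Nj\le m2^z(2N)^{(j-1)/2}.$$

Hence $N^{(j+1)/2}\le m(4z)^z$, which is (8). Finally, (7) and (8) give $N|\mathcal U|\le(8z)^{2z}m^3\le(16k)^{4k}m^3$. ∎

**Theorem 1.** *Fix $\epsilon>0$ and $\gamma\in(0,1]$, and let $C=(16k)^{4k}$ with $k$ as in Lemma 2. If $F$ is $\gamma$-submodular, EWS returns an optimal solution of Problem 1. It uses at most $n+Cm^3$ evaluations of $F$ and at most that many feasibility tests. The same holds for any nonempty family of feasible sets closed under taking subsets.*

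*Proof.* A set returned in line 2 or line 8 is feasible and has the largest possible value $m$. Otherwise every feasible subset of $V$ is queued, because all its prefixes are feasible. The output is then optimal by Lemma 1.

Lines 1–2 need at most $n$ evaluations and $n$ tests. Every queued set is unsaturated, is queued once, and causes at most $|V|$ further evaluations and tests. Lemma 4 bounds their total. The only property of feasibility that we used is closure under subsets. ∎

**Remark 1.** Polynomial time survives if Definition 1 is assumed only when $S_2\cup\{u\}$ is feasible. Lemma 1 then holds within feasible sets. The proof of Lemma 3 shows that a feasible subset of $V$ has fewer than $2k$ members in each $Z_\ell$. Since $\theta_{4k}\le2k$, every feasible $4k$-subset of $V$ is saturated. So EWS remains exact and uses $O(n^{4k})$ evaluations.

**Remark 2.** The matching routine of [1], its Algorithm 5, skips negative calibrated counts. It thus evaluates a variant $F^+$ in which each summand of $F$ is replaced by its positive part. If $F^+$ is $\gamma$-submodular, it too can be maximized exactly in polynomial time for fixed $\epsilon,\gamma$.

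Indeed, its singleton values are nonnegative, so all its marginals are nonnegative by the sign argument of Lemma 1. Take $k,J,\tau$ as above. At size $k-1$, a task is worth 1 if its count is at least $J$, and 0 otherwise. Delete a uniformly random worker from a $k$-set $S$. A task with $d_\ell(S)\ne J$ keeps its value. A task with $d_\ell(S)=J$ moves from value $(1-\frac{q-\tau}{1-2q})_+$ to mean value $1-J/k$. This is no decrease, since (2) gives

$$\frac{q-\tau}{1-2q}\ge q+2q^2-2\tau\ge q+\frac1k\ge\frac Jk.$$

Hence all marginals at $(k-1)$-sets vanish. By Definition 1, so do all marginals at larger sets. Enumerating the feasible sets of size at most $k-1$ therefore finds an optimum.

The privacy budget has to be treated as a parameter in Theorem 1.

**Proposition 1.** *Fix $\gamma\in(0,1)$. If $q$ is part of the input, it is NP-hard to approximate Problem 1 on $\gamma$-submodular instances within any constant ratio above $1-1/e$.*

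*Proof.* Take a maximum coverage instance with $n$ sets, for which such a ratio is NP-hard [3]. Treat the sets as the reports of workers with unit charge. Replace every element by $n^2$ tasks, and give each worker one further task that no other worker reports. The resulting coverage function $F^0$ is submodular, and all its marginals are at least 1.

Choose $q$ so that $\xi=qnm/(1-2q)\le(1-\gamma)/4$. Then $|F-F^0|\le\xi$ everywhere. Every ratio in Definition 1 is therefore at least $(1-2\xi)/(1+2\xi)\ge\gamma$. Also, $F/n^2$ differs from the original coverage function by $O(1/n)$, so the hardness carries over. ∎

### 5.2 Tasks Completed by RWS

No condition on $F$ is assumed from now on. Put

$$w(i)=P(e^{-\alpha i}),\qquad\phi(t)=\sum_{i=0}^{t-1}w(i),\qquad H(S)=\sum_{\ell\in\mathcal T}\phi(t_\ell(S)).$$

**Lemma 5.** *For all $S$ and $u\notin S$, we have $G(S)\le H(S)\le(1+\delta)G(S)$ and $H_u(S)\ge G_u(S)$.*

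*Proof.* Since $T_K(1)=1$ and $T_K'(1)=K^2$, we have $w(0)=1$. Since $|T_K|\le1$ on $[0,1]$, for $i\ge1$ we have

$$0\le w(i)\le\frac1{K^4\sinh^2(\alpha i/2)}\le\frac4{K^4\alpha^2i^2}=\frac{4\delta}{9i^2}.$$

Thus $\phi(0)=0$ and $1\le\phi(t)\le1+\delta$ for $t\ge1$. The increment $\phi(t+1)-\phi(t)=w(t)$ is 1 at $t=0$ and nonnegative elsewhere. ∎

**Lemma 6.** *With probability at least $1-\beta$, we have $|\hat H(S)-H(S)|\le\eta$ for every $S$ with $|S|\le R$. This holds even if the charges depend on the reports.*

*Proof.* Fix a value of $r$ and a set $S=\{u_1,\dots,u_s\}$ with $s\le R$. With $t=t_\ell(S)$, independence gives

$$\mathbb EY_\ell(S)=\sum_jp_j\frac{1-(1-h_j)^t}{h_j}=\sum_jp_j\sum_{i<t}e^{-\alpha ij}=\phi(t).$$

We next bound the second moment. By the Chebyshev recurrence, the absolute values of the coefficients of $T_K$ sum to at most $3^K$. For $(1-T_K(x))/(1-x)$ the corresponding sum is at most $K3^K$. Hence $\sum_j|p_j|\le9^K$. Telescoping gives

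$$\frac1{h_j}\Big(1-\prod_{i\le s}(1-h_j\hat a_{u_i\ell})\Big)=\sum_{i\le s}\hat a_{u_i\ell}\prod_{i'<i}(1-h_j\hat a_{u_{i'}\ell}).$$

Here $\mathbb E\hat a_{u\ell}^2\le1+\sigma^2$ and $\mathbb E(1-h_j\hat a_{u\ell})^2\le1+h_j^2\sigma^2$. Also $h_j\le2K\alpha=6/(K\sqrt\delta)$. The triangle inequality in $L^2$ and the bound $R\sigma^2/\delta\le K^3$ yield

$$\big(\mathbb EY_\ell(S)^2\big)^{1/2}\le9^KR\sqrt{1+\sigma^2}\,\exp\Big(\frac{18R\sigma^2}{K^2\delta}\Big)\le W.$$

Truncation therefore shifts the mean of the sum by at most $mW^2/M=W\sqrt{m\Lambda}$. The truncated terms are independent, have total variance at most $mW^2$, and lie within $2M$ of their means. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$ their sum is within

$$\sqrt{2mW^2\Lambda}+\tfrac43M\Lambda\le3W\sqrt{m\Lambda}$$

of its mean. A union bound over at most $(n+1)^R$ sets gives failure probability at most $\beta/(n+1)$. A second union bound over $r=1,\dots,n$ covers charges that depend on the reports. ∎

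**Theorem 2.** *Let the true locations be arbitrary, and let $\mathrm{OPT}$ be the largest value of $G$ on a feasible set. With probability at least $1-\beta$, RWS returns a feasible set $S$ with*

$$G(S)\ge(1-1/e-3\delta)\,\mathrm{OPT}-4R\eta.$$

*For fixed $\epsilon$ and $\delta$, the last term is $e^{O(r^{1/3})}\sqrt{m\log(2n/\beta)}$.*

*Proof.* Assume the event of Lemma 6, and let $O$ attain $\mathrm{OPT}$. We first find a candidate $S'\in I$ with

$$G(S')\ge(1-1/e-2\delta)\,\mathrm{OPT}-4r\eta.\tag{9}$$

If $|O|\le3$, take $S'=O$. Otherwise order $O$ greedily by marginal gain in $G$, and let $S_0$ consist of its first three workers. By submodularity,

$$G_o(A)\le G(S_0)/3\qquad\text{for all }A\supseteq S_0,\ o\in O\setminus A.\tag{10}$$

Let $S'$ be the result of the run from $S_0$. If line 6 rejects no member of $O$, then $S'\supseteq O$ and (9) holds. Otherwise let $v_s$ be the first rejected member of $O$, and let $v_1,\dots,v_{s-1}$ be the workers added before it. Put $S_i=S_0\cup\{v_1,\dots,v_i\}$ and $B'=\mathcal B-c(S_0)$. Then $s\le r$, $|S_s|\le R$, each $c_{v_i}\le B'$, and $\sum_ic_{v_i}>B'$.

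Let $b_i=\big(\hat H_{v_i}(S_{i-1})/c_{v_i}\big)_+$. When $v_i$ is picked, all of $O\setminus S_{i-1}$ is in the pool. Submodularity of $G$, Lemma 5 and the greedy rule give

$$\mathrm{OPT}-H(S_{i-1})\le\sum_{u\in O\setminus S_{i-1}}G_u(S_{i-1})\le\sum_{u\in O\setminus S_{i-1}}H_u(S_{i-1})\le B'b_i+2r\eta.$$

Since $H$ is monotone, we also have $b_ic_{v_i}\le H_{v_i}(S_{i-1})+2\eta$. Thus $g_i=\mathrm{OPT}-2r\eta-H(S_i)$ satisfies

$$g_i\le(1-c_{v_i}/B')\,g_{i-1}+2\eta.$$

The factors lie in $[0,1]$ and their product is at most $1/e$. Moreover, $g_0$ is at most the nonnegative number $\mathrm{OPT}-G(S_0)$. Therefore

$$H(S_s)\ge(1-1/e)\,\mathrm{OPT}+G(S_0)/e-4r\eta.$$

By (10), $G(S_s)\le G(S_{s-1})+G(S_0)/3\le2\,\mathrm{OPT}$. Lemma 5 now gives

$$G(S')\ge G(S_{s-1})\ge H(S_s)-2\delta\,\mathrm{OPT}-G(S_0)/3.$$

As $1/e>1/3$, this proves (9).

The output $S$ is feasible and has $\hat H(S)\ge\hat H(S')$. Hence

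$$G(S)\ge H(S)-\delta\,\mathrm{OPT}\ge G(S')-2\eta-\delta\,\mathrm{OPT},$$

and the theorem follows. ∎

### 5.3 Necessity of the Additive Loss

**Theorem 3.** *Fix $\epsilon>0$ and $\xi\in(0,1]$. There are $c_0>0$ and $r_0$ with the following property. Let $r\ge r_0$, $m\ge r^2$ and $n=\lceil32/\xi\rceil r$, with unit charges and budget $r$. For every randomized rule mapping the reports $y$ to a feasible set $S$, some true location matrix satisfies*

$$\mathbb E\,G(S)\le\xi\,\mathrm{OPT}-c_0\min\big\{m,\ e^{c_0r^{1/3}}\sqrt m\big\}.$$

*Proof.* Put $L=\lceil32/\xi\rceil$ and $\kappa=L^{-2}$. In this proof, let

$$K=\big\lfloor(\kappa^2r\sigma^2/e^2)^{1/3}\big\rfloor,\qquad\omega=\min\{1/2,\ \kappa e^{K/2}/\sqrt m\}.$$

Let $\rho_*=1/r$, and let $\rho_j=j^2/(\kappa r)$ for $0\le j\le K$. For large $r_0$ we have $K\ge1$, $\rho_K\le1$ and $\omega m\ge r/\kappa^2$.

*Two priors.* Let $\lambda_j$ be the Lagrange weights for evaluation at $\rho_*$ from the nodes $\rho_j$. Then $\sum_j\lambda_j\rho_j^i=\rho_*^i$ for $0\le i\le K$. For $j\ge1$,

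$$|\lambda_j|\le\frac\kappa{j^2}\prod_{\substack{1\le i\le K\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac\kappa{j^2}\cdot\frac{2(K!)^2}{(K-j)!\,(K+j)!}\le\frac{2\kappa}{j^2}.$$

Thus $\sum_{j\ge1}|\lambda_j|\le4\kappa$.

The prior $\mu_0$ puts mass $\omega(\lambda_j)_+$ on each $\rho_j$ with $j\ge1$. The prior $\mu_1$ puts mass $\omega(-\lambda_j)_+$ on these points and mass $\omega$ on $\rho_*$. Both put their remaining mass on 0. The difference $\Gamma_i$ of their $i$th moments vanishes for $i\le K$, and $|\Gamma_i|\le2\omega\rho_K^i$ for $i>K$.

*The instances.* Split $U$ into groups $U_1,\dots,U_L$ of size $r$. Independently for each task and group, draw $\rho$ from a prior, and then draw the group's $r$ true bits independently with mean $\rho$. Under $\mathbb P_0$, every group uses $\mu_0$. Under $\mathbb P_g$, group $g$ uses $\mu_1$ and the others use $\mu_0$.

*Indistinguishability.* Let $Q_0$ and $Q_1$ be the laws of one group's reports for one task under $\mu_0$ and $\mu_1$. Let $Q$ be the law of $r$ independent bits of mean $q$. Given $\rho$, the reports have density $\prod_u(1+\rho\zeta_u)$ with respect to $Q$, where

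$$\zeta_u=\frac{(1-2q)(y_u-q)}{q(1-q)}.$$

Under $Q$, the $\zeta_u$ are independent with mean 0 and variance $\sigma^{-2}$. Since $\mu_0(\{0\})\ge1/2$, we have $Q_0\ge Q/2$. Orthogonality gives

$$\chi^2(Q_1\|Q_0)\le2\sum_{i>K}\binom ri\frac{\Gamma_i^2}{\sigma^{2i}}\le8\omega^2\sum_{i>K}\Big(\frac{er\rho_K^2}{i\sigma^2}\Big)^i\le8\omega^2e^{-K}.$$

The last step uses $r\rho_K^2/\sigma^2=K^4/(\kappa^2r\sigma^2)\le K/e^2$.

The Kullback–Leibler divergence between the laws of all reports under $\mathbb P_g$ and $\mathbb P_0$ is therefore at most $8m\omega^2e^{-K}\le8\kappa^2$. By Pinsker's inequality, their total variation distance is at most $2\kappa$. Some group $g$ has $\mathbb E_0|S\cap U_g|\le r/L$, and for this group

$$\mathbb E_g|S\cap U_g|\le r(1/L+2\kappa).$$

*Completed tasks.* Work under $\mathbb P_g$. The expected number of tasks for which some group draws a node $\rho_j$ with $j\ge1$ is at most $4\kappa L\omega m=4\omega m/L$. Any other task can be completed only by group $g$, and only if that group drew $\rho_*$.

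For $u\in U_g$, let $b_u$ count the tasks for which group $g$ drew $\rho_*$ and $a_{u\ell}=1$. This count is binomial with mean $\omega m/r$, so

$$\mathbb E_g\sum_{u\in U_g}|b_u-\omega m/r|\le\sqrt{r\omega m}\le\kappa\omega m.$$

Consequently,

$$\mathbb E_gG(S)\le\omega m\Big(\frac4L+\frac1L+3\kappa\Big)\le\frac{8\omega m}L\le\frac{\xi\omega m}4.$$

On the other hand, $U_g$ is feasible, so $\mathbb E_g\mathrm{OPT}\ge\omega m\big(1-(1-1/r)^r\big)\ge\omega m/2$. Hence $\mathbb E_g[\xi\,\mathrm{OPT}-G(S)]\ge\xi\omega m/4$, and some fixed true matrix has at least this expected gap. Since $K=\Theta(r^{1/3})$, the theorem follows. ∎

## 6 Conclusion

At fixed privacy budget and fixed $\gamma>0$, the worker selection problem of [1] can be solved exactly in polynomial time, which raises the ratio $\gamma(1-1/e)$ to 1. The reason is that $\gamma$-submodularity forces each task to be reported by almost all useful workers. Without that hypothesis, a new calibration of the same reports approaches ratio $1-1/e$ for the tasks really completed, up to an additive loss whose exponent $r^{1/3}$ is of the optimal order. The constants in both upper bounds are large, and we have not tried to optimize them. We leave open the best polynomial-time ratio for Problem 1 when $\epsilon$ grows with the input.
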